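\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sumi}{\sum_{i,\: i\rightarrow j}}
\newcommand{\sumj}{\sum_{j,\: i\rightarrow j}}
\newcommand{\lo}{\underline{r}}
\newcommand{\up}{\overline{r}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title[Iterative filtering with item-dependent trust]{Iterative Filtering with Item-Dependent Trust:\\ a Dichotomy for Analytic Trust Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In iterative filtering, an item weights each of its ratings by a function of
the divergence of the rater. De Kerchove and Van Dooren allowed this function
to depend on the item, and left open the convergence of the nonaffine
variants. We characterize the families of positive, nonincreasing, analytic
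functions for which the iteration converges on all sparse matrices of ratings
in $[0,1]$, from all initial vectors. Either the derivatives of the functions
are proportional, or the fixed point is unique for every rating matrix. For
every other family, some rating matrix makes almost every orbit fail to
converge, and finding a fixed point to some constant accuracy is PPAD-hard.
As soon as two values of $c_j>0$ are allowed, the weights $e^{-c_jd}$ always
converge if and only if all allowed values are at most $2$, and the weights
$(c_j+d)^{-1}$ if and only if all are at least $1/4$. For these two families
the failure also occurs from the usual uniform initialization.
\end{abstract}

\maketitle

\section{Introduction}

Web sites that collect ratings have to combine the opinions of users who are
not equally reliable. Iterative filtering does this by alternating two steps.
The reputation of an item is set to a weighted average of its ratings, and the
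weights of a rater $i$ are then recomputed from the mean squared distance
$d_i$ between his ratings and the reputations. Some items attract more spam
than others, so one would like to tune the severity of the filter item by
item. De Kerchove and Van Dooren~\cite{KV07} do so with the weights
$c_j-d_i$, and sketch a proof of convergence for equal parameters $c_j$. In
their conclusion they propose $e^{-c_jd_i}$ and $(c_j+d_i)^{-1}$. They note
that multiple solutions may then carry useful information, and they leave
convergence for future work. This raises two questions:\\
\\
\textit{- Which weight functions can be used together in one system?}\\
\textit{- When the iteration fails, can another algorithm find the
reputations?}\\
\\
We answer both in the worst case over sparse rating matrices, for positive,
nonincreasing, analytic functions. Convergence can be guaranteed for only two
reasons. The first is that, up to scaling, the item enters through an additive
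constant, as in $c_j-d_i$. The second is that the functions never produce two
fixed points. If neither holds, some system oscillates and computing an
approximate fixed point is PPAD-hard. For instance, the method always
converges if all items use $e^{-3d}$, and also if all items use $e^{-3.001d}$,
but the problem is PPAD-hard when both functions are available. So the
additive form of~\cite{KV07} is the only one that combines guaranteed
convergence with the possibility of several solutions.\\

Reciprocal weights go back to Laureti, Moret, Zhang and Yu~\cite{LMZY}. With
one function for all items, the method descends an energy~\cite{KV07,KV10}, as
iteratively reweighted least squares does in general. In~\cite{LYHC,SRCK},
related ranking methods are designed to be contractions. Both approaches give
sufficient conditions for convergence, and we know of no earlier necessary
one. In opinion dynamics, unequal confidence radii were recently shown to
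prevent convergence of the Hegselmann--Krause model~\cite{ET,HOW}. Those are
examples for a different, discontinuous update rule. In form, our result is
closer to the classification by Harks and Klimm~\cite{HK} of the cost families
that guarantee equilibria in weighted congestion games.

Several ideas in the proofs come from elsewhere. Doubling a system so that its
upper and lower limits become an equilibrium is a device from monotone
dynamics~\cite{Smith}. Our task is to make the doubled system a rating system
again. Weakly coupled units near a cusp are studied in~\cite{HI}. The argument
that almost all orbits avoid an unstable point is standard, see
e.g.~\cite{LSJR}. Our reduction starts from the problem
\textsc{Pure-Circuit} of~\cite{DFHM}.\\

Section~\ref{sec_method} describes the method, states the two theorems and
proves the convergent side of the dichotomy. Section~\ref{sec_constr} builds
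the oscillating systems and the hard instances, and then treats the
exponential and reciprocal weights. Section~\ref{sec_conc} lists what remains
open.

\section{The iterative method}\label{sec_method}

We keep the notation of~\cite{KV07} where possible.

\begin{center}
\begin{tabular}{|r||l|}
\hline
Notations & Definitions\\
\hline
$m$, $m_i$ & number of items, number of items rated by $i$\\
$i\rightarrow j$, $E_{ij}$ & rater $i$ rates item $j$, and the rating, in $[0,1]$\\
$r$, $e_{ij}$ & reputation vector in $[0,1]^m$, residual $E_{ij}-r_j$\\
$g_j$, $T$ & trust function of item $j$, trust matrix\\
$\Phi$, $J$ & one step of the iteration, its Jacobian matrix\\
$\|\cdot\|$ & the maximum norm\\
\hline
\end{tabular}
\end{center}

\subsection{The model}

Every rater rates at least one item and every item has at least one rater.
The sparsity pattern is otherwise arbitrary. Put
\begin{equation}\label{eq_model}
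d_i(r)=\frac1{m_i}\sumj e_{ij}^2,\qquad T_{ij}=g_j(d_i(r)),\qquad
\Phi_j(r)=\frac{\sumi T_{ij}E_{ij}}{\sumi T_{ij}}.
\end{equation}
The algorithm computes the orbit $r[t+1]=\Phi(r[t])$. The \emph{uniform
initialization} takes for $r[0]$ the vector of plain averages. Other initial
vectors occur in the dynamical use of the method, where each run starts from
the outcome of the previous one.

\subsection{The trust matrix}

A \emph{trust function} is a function that is real analytic near $[0,1]$, and
positive and nonincreasing on $[0,1]$. Examples are $c-d$ for $c>1$, and
$e^{-cd}$ and $(c+d)^{-1}$ for $c>0$. Let $\G$ be a nonempty family of trust
functions. A \emph{system over} $\G$ is a sparse rating matrix with a choice
of $g_j\in\G$ for each item. It has a fixed point by Brouwer's theorem. We
call $\G$
\begin{itemize}
\item \emph{unambiguous} if every system over $\G$ has only one fixed point;
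\item \emph{additive} if the derivatives of any two members are linearly
dependent.
\end{itemize}
In an additive family, all nonconstant members have the form $a(g+b)$ with
$a>0$, for one function $g$. The factor $a$ cancels in~\eqref{eq_model}.

\subsection{Interpretation of the solution}

We view a fixed point as a balance of forces, and we enlarge the model in
three ways. In a \emph{generalized system}, each rater has a real mass
$w_i>0$. An item may be \emph{pinned} at a value in $[0,1]$, which means that
$\Phi_j$ is this constant. Every other item is \emph{free} and carries a
\emph{spring}, that is, an affine function $s_j$ with
$s_j(0)\geq0\geq s_j(1)$. We write $s_j(x)=\lambda_j(a_j-x)$, with stiffness
$\lambda_j\geq0$ and anchor $a_j\in[0,1]$. For a free item,
\[
F_j=\sumi w_iT_{ij}e_{ij}+s_j(r_j),\qquad
Z_j=\sumi w_iT_{ij}+\lambda_j,\qquad \Phi_j=r_j+\frac{F_j}{Z_j}.
\]
We call $F_j$ the \emph{force} on $j$. Unless stated otherwise, pinned
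coordinates are held at their values. Fixed points are then the zeros of $F$,
and at such a point $J=I+Z^{-1}DF$ with $Z=\operatorname{diag}(Z_j)$.
Explicitly,
\begin{equation}\label{eq_J}
Z_jJ_{jl}=-2\sum_{i,\: i\rightarrow j,\: i\rightarrow l}
\frac{w_i}{m_i}\,g_j'(d_i)\,e_{ij}e_{il}.
\end{equation}

A sum of springs is a spring. A spring is \emph{strict} if $s_j(0)>0>s_j(1)$,
and it then remains a spring when any small affine function is added. The map
$\Phi$ is analytic on a neighborhood of the cube. It sends that neighborhood
into the cube, because it averages ratings and anchors.

\begin{lem}\label{lem_real}
The map of a generalized system over $\G$ is a $C^1$ limit, on a neighborhood
of the cube, of maps of ordinary systems over $\G$. These systems have
additional \emph{padding} items, whose ratings are all $0$ and whose
coordinates are set to $0$ in the limit statement.
\end{lem}

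\begin{proof}
Replace a nonzero spring by a rater of mass $\lambda_j/g_j(0)$ who gives $a_j$
to item $j$ and $0$ to $K$ new items. His divergence $(a_j-r_j)^2/(K+1)$ tends
to $0$ in $C^1$ as $K\to\infty$. Replace a pin by a rater of very large mass
who gives the pinned value to that item and rates nothing else. Finally, round
the masses to rationals, multiply them by a common denominator, and replace a
rater of integer mass by that many copies.
\end{proof}

Call a fixed point \emph{nondegenerate} if $\det(I-J)\neq0$. By the implicit
function theorem, it persists under $C^1$-small perturbations such as those of
Lemma~\ref{lem_real}, with nearby eigenvalues. Pinned and padding items only
add eigenvalues near $0$. If it was the only fixed point, it remains so by
compactness.

\subsection{Properties of convergence}

\begin{thm}\label{thm_main}
Let $\G$ be a family of trust functions.
\begin{itemize}
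\item[(a)] If $\G$ is additive or unambiguous, every orbit of every system
over $\G$ converges.
\end{itemize}
If $\G$ is neither additive nor unambiguous, then the following hold.
\begin{itemize}
\item[(b)] Some system over $\G$ has exactly one fixed point, $J$ has an
eigenvalue of real part larger than $1$ there, and the orbit of Lebesgue
almost every initial vector has no limit.
\item[(c)] There are $\varepsilon>0$ and a finite $\G_0\subseteq\G$ such that
it is PPAD-hard, given a system over $\G_0$, to find $r\in[0,1]^m$ with
$\|\Phi(r)-r\|\leq\varepsilon$. This holds with ratings from a fixed finite
set of rationals and a bounded number of ratings per rater and per item.
\end{itemize}
\end{thm}

The fixed point in (b) is also unstable for every damped map
$r+\theta(\Phi(r)-r)$ with $\theta>0$. For the two families proposed
in~\cite{KV07}, the boundary is explicit.

\begin{thm}\label{thm_fam}
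Let $C\subseteq(0,\infty)$ have at least two elements. The family
$\{e^{-cd}:c\in C\}$ is unambiguous if and only if $\sup C\leq2$. The family
$\{(c+d)^{-1}:c\in C\}$ is unambiguous if and only if $\inf C\geq1/4$. In
these cases every orbit converges to the unique fixed point. In the other
cases (b) and (c) hold, and on some system the orbit of the uniform
initialization has no limit.
\end{thm}

The rest of this section proves part (a). The additive case is the classical
descent argument.

\begin{prop}\label{prop_add}
Over an additive family, every orbit converges.
\end{prop}

\begin{proof}
Items with constant $g_j$ stop moving after one step, so we pin them. For the
other items we may assume $g_j=g+b_j$, with $g$ nonincreasing. Let $G'=g$ and
\[
\Psi(r)=\sum_i m_iG(d_i)+\sum_{j\text{ free}}b_j\sumi e_{ij}^2 .
\]
With $r'=\Phi(r)$ we have $\partial_j\Psi(r)=-2F_j=-2Z_j(r_j'-r_j)$. Since $G$
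is concave,
\begin{equation}\label{eq_desc}
\Psi(r)-\Psi(r')\geq\sum_{j\text{ free}}\;\sumi
T_{ij}\big(e_{ij}^2-(E_{ij}-r_j')^2\big)=\sum_{j\text{ free}}Z_j(r_j'-r_j)^2 .
\end{equation}
The $Z_j$ lie between positive constants. So the decrease is at least a
positive constant times $\|\nabla\Psi(r)\|_2\|r'-r\|_2$, and it is zero only
if $r'=r$. A bounded sequence with these two properties converges when $\Psi$
is analytic near its accumulation points \cite[Theorem~3.2]{AMA}.
\end{proof}

For a fixed finite additive family and $N$ ratings, \eqref{eq_desc} also gives
$\|\Phi(r)-r\|\leq\varepsilon$ within $O(N/\varepsilon^2)$ steps, in contrast
with part (c).

For unambiguous families we do not use an energy. We turn an oscillation of
one system into two fixed points of another.

\begin{lem}\label{lem_double}
If an orbit of a system over $\G$ has no limit, then some generalized system
over $\G$ has at least two fixed points.
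\end{lem}

\begin{proof}
Let $\lo_j$ and $\up_j$ be the lower and upper limits of $r_j[t]$. Let $d_i^-$
and $d_i^+$ be the minimum and maximum of $d_i$ on the box
$\prod_j[\lo_j,\up_j]$. Passing to a subsequence, we find for each $j$ a point
$r$ of the box with $\Phi_j(r)=\up_j$, that is,
$\sum_iT_{ij}(E_{ij}-\up_j)=0$. The same applies to $\lo_j$. As $g_j$ is
nonincreasing, we obtain, with all $w_i=1$,
\begin{equation}\label{eq_box}
\begin{aligned}
\sumi w_ig_j(d_i^-)(E_{ij}-\up_j)_+&\geq\sumi w_ig_j(d_i^+)(\up_j-E_{ij})_+,\\
\sumi w_ig_j(d_i^-)(\lo_j-E_{ij})_+&\geq\sumi w_ig_j(d_i^+)(E_{ij}-\lo_j)_+.
\end{aligned}
\end{equation}

Suppose that $\lo_l<E_{il}<\up_l$. Split $i$ into two raters who give $\lo_l$
and $\up_l$ to item $l$ and keep the other ratings of $i$. Share the mass so
that their mean rating of $l$ is $E_{il}$. Both have the same $d^-$ as $i$,
and a $d^+$ at least as large. The four positive parts in~\eqref{eq_box}, for
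$j=l$, are affine in the rating on $[\lo_l,\up_l]$. Hence~\eqref{eq_box} is
preserved for all $j$. After finitely many splittings, no rating lies strictly
inside its interval.

Pin the items with $\lo_j=\up_j$ at this value. Replace each other item by two
copies $j^1,j^2$, and each rater by two copies $i^1,i^2$. Rater $i^1$ gives
the rating $E_{ij}$ to $j^1$ if $E_{ij}\geq\up_j$, and to $j^2$ if
$E_{ij}\leq\lo_j$. Rater $i^2$ gives it to the other copy. Both rate the
pinned items as $i$ did.

Consider the state in which each $j^1$ has reputation $\up_j$ and each $j^2$
has reputation $\lo_j$. There $i^1$ has divergence $d_i^-$ and $i^2$ has
divergence $d_i^+$. So~\eqref{eq_box} says that $F_{j^1}\geq0\geq F_{j^2}$.
The affine function equal to $-F_{j^1}$ at $\up_j$ and to $-F_{j^2}$ at
$\lo_j$ is therefore a spring. Put it on both copies of $j$. Our state is now
a fixed point. Exchanging the superscripts gives a second one, which is
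different because $\lo_j<\up_j$ for some $j$.
\end{proof}

Next we tune such a system to the point where its fixed points merge. A
\emph{cell} is a generalized system with a distinguished free item, the
\emph{port}, that has the three properties below. Here $x$ is the reputation
of the port and $y$ is the vector, possibly empty, of the other free
reputations.
\begin{itemize}
\item[(C1)] For each $x\in[0,1]$, the equation $F_y(x,y)=0$ has exactly one
solution $y(x)$ in the cube, and $\partial_yF_y$ is invertible there.
\item[(C2)] The function $h(x)=F_x(x,y(x))$ has a single zero $x^*$ in
$[0,1]$. This zero is interior, and $h(x^*+\xi)=-\xi^k+O(\xi^{k+1})$ for an
odd $k\geq3$.
\item[(C3)] The spring of the port is strict.
\end{itemize}

\begin{lem}\label{lem_cell}
If some generalized system over $\G$ has at least two fixed points, there is a
cell over $\G$. If that system has a single item, a cell is obtained from it
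by adding a spring and scaling.
\end{lem}

\begin{proof}
Take such a system with the fewest free items, and choose any free item as the
port. By minimality, pinning the port leaves exactly one fixed point, whatever
springs the other items carry. So $y(x)$ is well defined. By compactness it is
continuous in $x$ and in the springs. The function $f(x)=F_x(x,y(x))$ has two
zeros $x_1<x_2$. Moreover $f(0)>0$. Otherwise all ratings of the port and the
value of its spring at $0$ would vanish, and $f$ would be negative on $(0,1]$.
Likewise $f(1)<0$. Both inequalities survive the addition of springs.

\emph{Step 1: $f$ vanishes on no interval.} Otherwise let $b<1$ be the right
end of a maximal interval of zeros of positive length. The graph of $y$ is
compact and semianalytic, so its coordinates are continuous subanalytic
functions. Such functions of one variable have convergent one-sided Puiseux
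expansions~\cite{BM}. Thus, for some integer $p\geq1$, the function
$Y(\tau)=y(b-\tau^p)$ of $\tau\geq0$ extends analytically across $\tau=0$.
Take the least such $p$. The identity $F(b-\tau^p,Y(\tau))=0$ holds for small
$\tau\geq0$, and hence for small $\tau<0$. These points are fixed by $\Phi$,
so they lie in the cube. If $p$ is odd, the interval of zeros extends beyond
$b$. If $p$ is even, uniqueness of $y(x)$ gives $Y(-\tau)=Y(\tau)$, and $p/2$
could replace $p$. Both cases are contradictions.

\emph{Step 2: property (C1).} By Step 1, $f(x_0)\neq0$ for some
$x_0\in(x_1,x_2)$. Add a weak spring to the port, anchored at $0$ if
$f(x_0)>0$ and at $1$ otherwise. Then $f$ is negative at one point and
positive at a later one. This remains true after adding a weak strict spring
to each item of $y$. So the new $f$ still has several zeros.

Suppose that $\partial_yF_y$ is singular at $(x,y(x))$, and pin the port at
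$x$. Add $-\nu_j(y_j-y_j(x))$ to the spring of each item $j$ of $y$, where the
$\nu_j$ are small and of either sign. The unique fixed point is still $y(x)$.
The polynomial $\det(\operatorname{diag}(\nu)-\partial_yF_y)$ is nonconstant,
vanishes at $0$, and is affine in each $\nu_j$, hence harmonic. So it is
negative for some arbitrarily small $\nu$. The fixed point then has index
$\operatorname{sign}\det(I-J)=-1$. But the unique fixed point of a map of the
cube into its interior has index $1$. This proves (C1), and so $f$ is
analytic.

\emph{Step 3: properties (C2) and (C3).} Choose $0<\alpha<\beta<1$ with $f>0$
on $[0,\alpha]$ and $f<0$ on $[\beta,1]$. Consider the compact set
\[
\mathcal K=\{(x,\lambda,a)\in[0,1]\times[0,\infty)\times[\alpha,\beta]:\
f(x)=\lambda(x-a),\ f'(x)=\lambda\}.
\]
Let $\lambda\geq0$ and $a\in[\alpha,\beta]$, and suppose that
$h(x)=f(x)+\lambda(a-x)$ has several zeros. We claim that $\mathcal K$
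contains a point with a larger value of $\lambda$.

The zeros of $h$ are isolated and lie in $(\alpha,\beta)$. Take consecutive
zeros $z<z'$, and let $h'$ attain its maximum $\mu>0$ on $[z,z']$ at $x$. If
$h>0$ on $(z,z')$, then $0\leq h(x)\leq\mu(x-z)$. Otherwise
$0\geq h(x)\geq\mu(x-z')$. In both cases $h(x)=\mu(x-a')$ with $a'\in[z,z']$.
Hence $\big(x,\lambda+\mu,(\lambda a+\mu a')/(\lambda+\mu)\big)\in\mathcal K$,
as claimed.

The claim for $\lambda=0$ shows that the largest $\lambda$ in $\mathcal K$
exists and is positive. Let $(x^*,\lambda,a)$ attain it, and add the strict
spring $\lambda(a-x)$ to the port. By the claim, $x^*$ is the only zero of $h$.
It is a multiple zero at which $h$ changes sign from $+$ to $-$. So its order
is odd and at least $3$, and the leading coefficient is negative. Scaling all
masses and springs makes this coefficient $-1$.
\end{proof}

\begin{lem}\label{lem_back}
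If there is a cell over $\G$, then some ordinary system over $\G$ has several
fixed points, and at one of them $J$ has a real eigenvalue larger than $1$.
\end{lem}

\begin{proof}
Add $\eta(x-x^*)$ to the spring of the port, for a small $\eta>0$. The
function $h(x)+\eta(x-x^*)$ has three simple zeros near $x^*$, with slopes of
both signs. At each of them, $\det(-DF)$ is minus the slope times
$\det(-\partial_yF_y)$, and the last factor has constant sign. So we have
three nondegenerate fixed points, and $\det(I-J)<0$ at one of them at least.
This passes to an ordinary system by Lemma~\ref{lem_real}. Finally,
$\det(I-J)<0$ implies a real eigenvalue larger than $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(a)]
The additive case is Proposition~\ref{prop_add}. If some orbit has no limit,
Lemmas~\ref{lem_double}, \ref{lem_cell} and~\ref{lem_back} show that $\G$ is
not unambiguous.
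\end{proof}

\section{Constructions}\label{sec_constr}

Until Section~\ref{sec_fam}, the family $\G$ is neither additive nor
unambiguous. Fix a cell, by Lemma~\ref{lem_cell}. The trust function $g$ of
its port is not constant, since $h$ is not affine. As $\G$ is not additive, it
contains a function $\tilde g$ such that $g'$ and $\tilde g'$ are linearly
independent.

\subsection{Networks of cells}

A rater of two items makes each of them act on the other. Using $g$ and
$\tilde g$, we can cancel one of these two actions to first order.

Take a port $x$ and a new item $z$ with trust function $\tilde g$. We say that
they are \emph{at rest} when $x=z=x^*$. For small $\sigma>0$, add two raters
of mass $w$ who rate only $(x,z)$, with the ratings
\[
(x^*+\sigma,\ x^*\pm\sigma)\qquad\text{and}\qquad(x^*-\sigma,\ x^*\mp\sigma).
\]
At rest, their forces cancel on both items, and their contribution to
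$(\partial_zF_x,\partial_xF_z)$ is
\[
\mp2w\sigma^2\big(g'(\sigma^2),\ \tilde g'(\sigma^2)\big).
\]
By analyticity, $g'$ and $\tilde g'$ are independent on every interval. So two
values of $\sigma$ give independent vectors. By choosing masses and signs, we
can obtain any value of $(\partial_zF_x,\partial_xF_z)$ at rest.

A \emph{link} from a port $x$ to another port $x'$ consists of a new item $z$,
the \emph{relay}, and of such raters, chosen so that at rest
\[
\partial_xF_z=1,\qquad\partial_zF_x=0,\qquad
\partial_zF_{x'}=\pm1,\qquad\partial_{x'}F_z=0 .
\]
The relay has a spring anchored at $x^*$, stiff enough that
$\partial_zF_z\leq-1$ on the whole cube. Put $\xi=x-x^*$ and $\xi'=x'-x^*$,
and let $\kappa=-\partial_zF_z$ at rest. The equation $F_z=0$ has a unique
solution, which is smooth and equals $x^*+\xi/\kappa+O(\xi^2+\xi'^2)$. With
this value of $z$, the link exerts on $x$ and $x'$ the forces
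\begin{equation}\label{eq_link}
\nu\xi+O(\xi^2+\xi'^2)\qquad\text{and}\qquad
\nu'\xi'\pm\xi/\kappa+O(\xi^2+\xi'^2),
\end{equation}
for some constants $\nu,\nu'$.

Let $M$ be a square matrix with at most two nonzero entries in each row and
column, and let $b$ be a vector. Assume that all their entries lie in
$\{0,\pm\frac12,\pm1\}$. For small $\delta>0$ put $\eta=\delta^{k-1}$. The
\emph{network} $N(M,b,\delta)$ has one copy of the cell for each index $v$,
with port reputation $x^*+\xi_v$. For each $M_{vv'}\neq0$ with $v\neq v'$, it
has a link from $v'$ to $v$ with the sign of $M_{vv'}$. The masses and the
spring of this link are multiplied by $\eta\kappa|M_{vv'}|$. We cancel the
terms coming from $\nu\xi$ and $\nu'\xi'$ in~\eqref{eq_link} by changing the
springs of the ports. We also add $\eta(M_{vv}\xi_v+\delta b_v)$ to the spring
of port $v$. These changes are $O(\eta)$, so (C3) allows them.

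When all other items satisfy their equations, the force on port $v$ is
\begin{equation}\label{eq_red}
R_v(\xi)=h(x^*+\xi_v)+\eta\big((M\xi)_v+\delta b_v+O(\|\xi\|^2)\big).
\end{equation}
Only finitely many local configurations occur. So the constants here and below
do not depend on $M$, $b$ or their dimension.

\begin{lem}\label{lem_net}
For every small $\delta>0$ there is $\varepsilon>0$, independent of $M$ and
$b$, with the following property. If $\|\Phi(r)-r\|\leq2\varepsilon$ in
$N(M,b,\delta)$, pinned coordinates included, then $u=\xi/\delta$ satisfies
\[
\|u\|=O(1),\qquad u_v^k=(Mu)_v+b_v+O(\delta)\quad\text{for all }v.
\]
\end{lem}

\begin{proof}
Given the ports, the equations of a relay, or of the other items of a cell,
have a unique solution. By compactness, these items approach that solution
uniformly as $\varepsilon\to0$. The $Z_j$ of the ports are bounded. So we can
choose $\varepsilon$ such that $|R_v(\xi)|\leq\delta^{k+1}$ for all $v$. By
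(C2), $|h(x^*+\xi_v)|$ is at least a positive constant times $|\xi_v|^k$.
Divide~\eqref{eq_red} by $\delta^k$. At an index where $|u_v|$ is largest we
get $\|u\|^k=O(\|u\|+1)$, and so $\|u\|=O(1)$. The expansion in (C2) then
gives the equations.
\end{proof}

\subsection{Oscillations}

We recall a standard fact, with a proof that does not need invertibility.

\begin{lem}\label{lem_cone}
Let $p$ be a fixed point of a $C^1$ map. Let $U$ and $S$ be the spectral
subspaces of its Jacobian $J$ for the eigenvalues of modulus $>1$ and $\leq1$.
For each $\theta>0$ there is a closed ball around $p$ with this property: if
the orbits of two points stay in the ball, their difference $u+s\in U\oplus S$
satisfies $\|u\|\leq\theta\|s\|$.
\end{lem}

\begin{proof}
As $\theta$ is arbitrary, we may change norms. Choose them so that
$|Ju|\geq\rho_2|u|$ and $|Js|\leq\rho_1|s|$, with $1<\rho_1<\rho<\rho_2$. In a
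small ball, the difference $u'+s'$ of the images equals $J(u+s)$ up to an
arbitrarily small multiple of $|u|+|s|$. Hence $|u|>\theta|s|$ implies
$|u'|>\rho|u|>\theta|s'|$. By induction the difference would grow without
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(b)]
We use the network of two cells with
\[
M=\begin{pmatrix}\alpha&1\\-1&\alpha\end{pmatrix},\qquad b=0,\qquad
\alpha=\pm\tfrac12 ,
\]
where the sign of $\alpha$ is chosen below. The state at rest, $\xi=0$, is a
fixed point. It is nondegenerate because $DR(0)=\eta M$ is invertible.

\emph{Uniqueness.} The equations $u_1^k=\alpha u_1+u_2$ and
$u_2^k=\alpha u_2-u_1$ imply
\[
u_1^{k+1}+u_2^{k+1}=\alpha(u_1^2+u_2^2),\qquad
u_1u_2(u_1^{k-1}-u_2^{k-1})=u_1^2+u_2^2 .
\]
Recall that $k$ is odd. For $u\neq0$, the first identity gives
$\|u\|^{k-1}\leq1$ and the second gives $\|u\|^{k-1}\geq2$. So $u=0$ is the
only solution. By Lemma~\ref{lem_net}, all fixed points of the network have
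$u\to0$ as $\delta\to0$. By~\eqref{eq_red} they satisfy $Mu=O(\|u\|^2)$. Hence
$u=0$ for small $\delta$.

\emph{Instability.} The number $1+\mu$ is an eigenvalue of $J$ when
$DF-\mu Z$ is singular. For $\mu$ in a small complex disc, eliminate all free
items but the ports by a Schur complement. The contributions of the links and
of the changes of springs to $DF$ and $Z$ are proportional to $\eta$. So the
result has the form
\[
-\chi(\mu)I+\eta M(\mu),\qquad\chi(0)=-h'(x^*)=0,\qquad M(0)=M,
\]
where the disc and the analytic functions $\chi$ and $M(\cdot)$ do not depend
on $\eta$. A cell has finitely many eigenvalues, so
$\chi(\mu)=\beta\mu^p(1+O(\mu))$ with $\beta\neq0$ real and $p\geq1$. Give
$\alpha$ the sign of $\beta$. Let $\omega(\mu)$ be the analytic eigenvalue of
$M(\mu)$ with $\omega(0)=\alpha+\mathrm i$. As $\eta\to0$, the equation
$\chi(\mu)/\omega(\mu)=\eta$ has a solution
\begin{equation}\label{eq_mu}
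\mu=\big(\eta(\alpha+\mathrm i)/\beta\big)^{1/p}(1+o(1)),
\end{equation}
with the principal root. For small $\eta$ it is not real, and its real part is
positive. Lemma~\ref{lem_real} now gives an ordinary system whose only fixed
point $r^*$ is nondegenerate and has an eigenvalue of real part larger
than~$1$.

\emph{Almost every orbit.} Call an item \emph{frozen} if its trust function is
constant or all its ratings are equal, and \emph{active} otherwise. For an
active $j$ we have $0<r_j^*<1$, and we pick a small $\sigma_j>0$ with
$g_j'(\sigma_j^2)\neq0$. Take $L$ copies of every rater. For each active $j$,
add two raters who rate only $j$, with ratings $r_j^*\pm\sigma_j$. The point
$r^*$ is still fixed, and for large $L$ it keeps the properties above.
By~\eqref{eq_J}, the active block of $ZJ$ is $L$ times a fixed matrix plus a
positive diagonal matrix. Its determinant is a nonzero polynomial in $L$, so
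we may assume that the block is invertible.

Write $r=(q,q')$ for the active and frozen coordinates. Then
$\Phi(r)=(\phi(q,q'),q'^*)$. The analytic function $\det\partial_q\phi$ is
nonzero at $r^*$. So it is nonzero almost everywhere, both on the cube and on
the slice $q'=q'^*$. Hence preimages of null sets under $\phi$ and under
$\phi(\cdot,q'^*)$ are null. Apply Lemma~\ref{lem_cone} to the latter map, for
which $U\neq0$. The closed set of points whose orbit stays in the ball meets
each translate of $U$ at most once. It is therefore null, by Fubini's theorem.
A convergent orbit tends to $r^*$ and must enter this set. So the initial
vectors of convergent orbits lie in a countable union of null sets.
\end{proof}

Under a simple condition we can also prescribe the initial vector.

\begin{prop}\label{prop_unif}
Suppose that $\G$ is not additive and contains a function $g$ with $g'<0$ on
$[0,1]$ and $-g'(1/4)>2g(1/4)$. Then $\G$ is not unambiguous, and on some
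system over $\G$ the orbit of the uniform initialization has no limit.
\end{prop}

\begin{proof}
Take one item with function $g$ and two ratings, $0$ and $1$. Its force is
positive at $0$, negative at $1$, and vanishes at $1/2$ with slope
$-2g(1/4)-g'(1/4)>0$. So it has at least three fixed points.
Lemma~\ref{lem_cell} turns it into a cell with a single item. The map of this
cell is $\varphi=P/(P+Q)$, where $P=g((1-x)^2)+s(0)$, $Q=g(x^2)-s(1)$, and $s$
is a spring. Since $g'<0$, the number $\gamma=\frac12\min_{[0,1]}\varphi'$ is
positive. Since $\varphi'(x^*)=1$, it is at most $1/2$.

Build the network of two cells as above. Take the springs of the relays so
stiff that their components of $\Phi$ are $\gamma/2$-Lipschitz. These
components do not depend on $\eta$. The component of each port is within
$O(\eta)$ of $\varphi$ in $C^1$.

In Lemma~\ref{lem_real}, the plain average of an item tends to the
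mass-weighted mean of its ratings, where a spring counts as a rating $a_j$ of
mass $\lambda_j/g_j(0)$. For the relays this mean is $x^*$. We may assume that
it differs from $x^*$ for the first port. If it does not, add two raters of
that port alone, with ratings $x^*+\sigma_1$ and $x^*-\sigma_2$ and masses
$\tau/(\sigma_lg(\sigma_l^2))$ for $l=1,2$. Here $\sigma_1\neq\sigma_2$ are
small and positive, and $\tau>0$ is arbitrarily small. Their forces cancel at
$x^*$, but they move the mean because $g(\sigma_1^2)\neq g(\sigma_2^2)$.

Pass to a close ordinary system, with unique fixed point $r^*$. Its padding
coordinates are $0$ along the orbit, and we omit them. Write
$r-r^*=(\xi,\zeta)$ for the ports and the relays. The initial vector lies in
the cone
\[
\|\zeta\|\leq\|\xi\|,\qquad\xi\neq0 .
\]
If $\delta$ and the later perturbations are small, one step from this cone
gives $\|\xi'\|\geq\gamma\|\xi\|\geq\|\zeta'\|$. So the orbit stays in the
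cone.

The Jacobian at $r^*$ is as close as we like to a fixed matrix
$\left(\begin{smallmatrix}I&0\\B&B'\end{smallmatrix}\right)$ with
$\|B'\|\leq1/4$. By~\eqref{eq_mu}, its two eigenvalues near $1$ are conjugate
and lie outside the unit circle. The subspace $S$ of Lemma~\ref{lem_cone} is
therefore close to $\{\xi=0\}$, and it meets the closure of the cone only at
$0$. If the orbit converged, that lemma, applied to $r[t]$ and $r^*$, would
force the direction of $r[t]-r^*$ to approach $S$. This is a contradiction.
\end{proof}

\subsection{Hardness}

An instance of \textsc{Pure-Circuit} consists of nodes and gates, each node
being the output of exactly one gate. A solution gives each node a value in
$\{0,1,\bot\}$, subject to the following rules.
\begin{itemize}
\item NOT: if the input is $0$ or $1$, the output is the other bit.
\item NOR: if both inputs are $0$, the output is $1$. If some input is $1$,
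the output is $0$.
\item PURIFY, with one input and two outputs: at least one output is $0$ or
$1$. If the input is $0$ or $1$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete, even if each node is the input of exactly
one gate \cite[Corollary~2.3]{DFHM}.

\begin{proof}[Proof of Theorem~\ref{thm_main}(c)]
Give each node $v$ three cells, with variables $u_v'',u_v',u_v$. Choose $M$
and $b$ so that the equations of Lemma~\ref{lem_net} are
\[
(u_v'')^k=\ell_v,\qquad(u_v')^k=u_v'',\qquad u_v^k=u_v',
\]
and fix $\delta$ so that their errors are at most $0.01$. Here $\ell_v$
depends on the gate with output $v$. It is $-u_p$ for a NOT gate with input
$p$, and $-u_p-u_q-1$ for a NOR gate with inputs $p,q$. For the two outputs of
a PURIFY gate with input $p$, it is $u_p+\frac12$ and $u_p-\frac12$. Read the
value of $v$ as $1$ if $u_v\geq0.9$, as $0$ if $u_v\leq-0.9$, and as $\bot$
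otherwise.

The largest modulus $\rho$ of a variable satisfies $\rho^k\leq2\rho+1.01$, so
$\rho\leq2$. As $k\geq3$, it follows that $|u_v'|\leq1.27$ and
$|u_v|\leq1.1$. If $|\ell_v|\geq0.4$, then $u_v'',u_v',u_v$ have the sign of
$\ell_v$ and moduli at least $0.73$, $0.89$ and $0.9$. In that case $v$ is the
bit given by the sign of $\ell_v$.

This settles the NOT gate. For a NOR gate, $\ell_v\geq0.8$ if both inputs are
$0$, and $\ell_v\leq-0.9+1.1-1=-0.8$ if one input is $1$. For a PURIFY gate,
one of $u_p\pm\frac12$ has modulus at least $\frac12$. If $|u_p|\geq0.9$, both
have the sign of $u_p$ and modulus at least $0.4$. So every $r$ with
$\|\Phi(r)-r\|\leq2\varepsilon$ yields a solution.

It remains to pass to an ordinary system. The network has bounded degrees, and
its masses, ratings, springs and pins come from a finite list that does not
depend on the circuit. Apply the replacements of Lemma~\ref{lem_real} once to
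this list, with separate padding for each spring, and round the ratings to
rationals. We can do so with an error of at most $\varepsilon/2$ in $\Phi$,
for all circuits at once. The resulting system has bounded degrees, uses
finitely many trust functions, and is built in polynomial time.

Let $\|\Phi(r)-r\|\leq\varepsilon$ in this system. The padding coordinates of
$r$ are at most $\varepsilon$. Setting them to $0$ changes each $d_i$ by at
most $\varepsilon^2$, and so changes $\Phi$ by $O(\varepsilon^2)$, with a
constant that depends only on the trust functions. If $\varepsilon$ was chosen
small enough, the remaining coordinates satisfy the hypothesis of
Lemma~\ref{lem_net}.
\end{proof}

\subsection{Exponential and reciprocal trust}\label{sec_fam}

\begin{proof}[Proof of Theorem~\ref{thm_fam}]
Neither family is additive when $C$ has two elements or more. The inequality
$-g'(1/4)>2g(1/4)$ means $c>2$ for $e^{-cd}$, and $c<1/4$ for $(c+d)^{-1}$. So
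the negative statements follow from Proposition~\ref{prop_unif} and
Theorem~\ref{thm_main}.

For the positive statements, we show that $J$ has no real eigenvalue larger
than $1$ at a fixed point of an ordinary system. The family is then
unambiguous by Lemmas~\ref{lem_cell} and~\ref{lem_back}, and
Theorem~\ref{thm_main}(a) applies. At a fixed point, $r_j$ is the mean of a
distribution on $[0,1]$ with weights $T_{ij}/Z_j$. Its variance is at most
$1/4$, so
\begin{equation}\label{eq_var}
\sumi T_{ij}e_{ij}^2\leq Z_j/4,\qquad\sumi T_{ij}|e_{ij}|\leq Z_j/2 .
\end{equation}

\emph{Reciprocal trust with $c_j\geq1/4$.} The mean of $|e_{il}|$ over the
items rated by $i$ is at most $\sqrt{d_i}$. By~\eqref{eq_J}
and~\eqref{eq_var},
\[
\sum_l|J_{jl}|\leq\frac1{Z_j}\sumi T_{ij}|e_{ij}|\,\frac{2\sqrt{d_i}}{c_j+d_i}
\leq\frac1{2\sqrt{c_j}}\leq1 .
\]

\emph{Exponential trust with $0<c_j\leq2$.} Write $T_{ij}=q_{ij}e^{-2d_i}$ and
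$c_j=2(1-\tau_j^2)$, with $0\leq\tau_j<1$. Then
$1\leq\sqrt{q_{ij}}=e^{\tau_j^2d_i}\leq1/(1-\tau_j)$, and therefore
\begin{equation}\label{eq_q}
c_jq_{ij}+2-4\sqrt{q_{ij}}
=2\big((1-\tau_j)\sqrt{q_{ij}}-1\big)\big((1+\tau_j)\sqrt{q_{ij}}-1\big)\leq0 .
\end{equation}
Let $Jv=\rho v$ with $v\neq0$ real, and put $\pi_i=m_i^{-1}\sumj e_{ij}v_j$.
For each rater, $\sumj(e_{ij}v_j\pi_i-\pi_i^2)=0$. Using~\eqref{eq_J}, and
summing over all pairs $i\rightarrow j$, we obtain
\begin{align*}
\rho\sum_jZ_jv_j^2
&=\sum_{i\rightarrow j}2c_jT_{ij}e_{ij}v_j\pi_i
=\sum_{i\rightarrow j}e^{-2d_i}\big((2c_jq_{ij}+4)e_{ij}v_j\pi_i-4\pi_i^2\big)\\
&\leq\sum_{i\rightarrow j}e^{-2d_i}\,\frac{(c_jq_{ij}+2)^2}{4}\,e_{ij}^2v_j^2
\leq4\sum_{i\rightarrow j}T_{ij}e_{ij}^2v_j^2\leq\sum_jZ_jv_j^2 .
\end{align*}
The first inequality maximizes each term over $\pi_i$, the second
is~\eqref{eq_q}, and the third is~\eqref{eq_var}. Hence $\rho\leq1$.
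\end{proof}

\section{Conclusion and Future Work}\label{sec_conc}

For positive, nonincreasing, analytic trust functions, the convergence of
iterative filtering extends exactly to the additive and the unambiguous
families. A designer who wants a severe filter with a parameter for each item
can use $T_{ij}=g(d_i)+b_j$, with any trust function $g$ and $b_j\geq0$.
Putting the parameter inside the exponential or the reciprocal is safe only up
to the thresholds of Theorem~\ref{thm_fam}. Beyond them, no algorithm finds
approximate reputations in polynomial time on all inputs, unless every problem
in PPAD can be solved in polynomial time.

These are worst-case statements. Our systems are sparse and finely tuned, and
we have not estimated the degrees or the accuracy $\varepsilon$, which depend
on the family. It would be useful to know whether complete rating matrices
obey the same dichotomy. We also do not know whether the uniform
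initialization can be made to fail for every family in
Theorem~\ref{thm_main}(b), without the condition of
Proposition~\ref{prop_unif}. Finally, our proofs use analyticity, so they do
not cover truncated weights or the singular weight $1/d$.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the
iterates of descent methods for analytic cost functions, \emph{SIAM J. Optim.}
16 (2005), 531--547.

\bibitem{BM} E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets,
\emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{DFHM} A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos,
Pure-Circuit: strong inapproximability for PPAD, FOCS 2022, arXiv:2209.15149.

\bibitem{ET} S. R. Etesami and B. Touri, Heterogeneous Hegselmann--Krause
dynamics need not converge, arXiv:2610.20783.

\bibitem{HK} T. Harks and M. Klimm, On the existence of pure Nash equilibria
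in weighted congestion games, \emph{Math. Oper. Res.} 37 (2012), 419--436.

\bibitem{HOW} P. Hegarty, D. Ognissanti and E. Wedin, Non-convergence in
heterogeneous Hegselmann--Krause dynamics: the bounded influence model,
arXiv:2610.37246.

\bibitem{HI} F. C. Hoppensteadt and E. M. Izhikevich, \emph{Weakly Connected
Neural Networks}, Springer, 1997.

\bibitem{KV07} C. de Kerchove and P. Van Dooren, Iterative filtering for a
dynamical reputation system, arXiv:0711.3964.

\bibitem{KV10} C. de Kerchove and P. Van Dooren, Iterative filtering in
reputation systems, \emph{SIAM J. Matrix Anal. Appl.} 31 (2010), 1812--1834.

\bibitem{LMZY} P. Laureti, L. Moret, Y.-C. Zhang and Y.-K. Yu, Information
filtering via iterative refinement, \emph{Europhys. Lett.} 75 (2006),
1006--1012.

\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient
descent only converges to minimizers, COLT 2016.

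\bibitem{LYHC} R.-H. Li, J. X. Yu, X. Huang and H. Cheng, Robust
reputation-based ranking on bipartite rating networks, SIAM International
Conference on Data Mining, 2012.

\bibitem{SRCK} J. Sa\'ude, G. Ramos, C. Caleiro and S. Kar, Robust
reputation-based ranking on multipartite rating networks, arXiv:1705.00947.

\bibitem{Smith} H. L. Smith, The discrete dynamics of monotonically
decomposable maps, \emph{J. Math. Biol.} 53 (2006), 747--758.

\end{thebibliography}

\end{document}
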